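# Covert Semantics over Binary-Input Multiple-Access Channels: When Separation Holds and by How Much It Can Fail

Claude

*Autonomous unpublished manuscript*

**Abstract**—Two transmitters describe correlated sources over a multiple-access channel while hiding the communication from a warden. We assume binary inputs, strictly positive source and channel laws, a receiver that is sensitive to each input, independent keys of unrestricted size, and a divergence budget that vanishes subpolynomially.

If no mixture of active inputs looks like silence to the warden, we prove that source-channel separation is optimal for every per-letter distortion measure, including function computation. For every channel in the model and every task that needs both sources, we then find the exponent $E$ such that about $n^E$ source symbols can be conveyed in $n$ channel uses. It equals $1/2$ or $1$, except on a boundary class of channels where the users' pulses cancel on average at the warden but their collisions do not. There, separation stops at $3/4$, whereas $E$ is a single-letter function of the source law that exceeds $3/4$ for all dependent sources. For symmetric bits with correlation $\rho$, it is $(3+\rho^2)/4$.

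**Index Terms**—Semantic Communication, Joint Source-Channel Coding, Covert Communication, Multiple-Access Channel

## I. Introduction

In semantic communication the receiver wants a feature of the data, which leads to a problem of joint source-channel coding (JSCC). Covert communication asks that a warden be unable to tell whether anything is sent. This typically limits $n$ channel uses to order $\sqrt n$ bits [1]–[3]. Bounhar, Sarkiss and Wigger [4] combined the two requirements for one transmitter. They showed that separation is optimal and that the number of source symbols obeys the square-root law, and they left the case of several users open.

With several users, the non-covert theory offers no separation theorem to build on. Separation fails over a multiple-access channel (MAC) because correlated sources allow correlated inputs [5], and because the channel can compute functions [6]. It does hold over orthogonal links [7], and maximal correlation gives outer bounds in general [8].

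Earlier work on the covert MAC concerns messages. Arumugam and Bloch [9] found the capacity region for independent messages. They excluded channels on which the users' signals cancel at the warden, noting that these escape the square-root law. Later work added non-covert users [10] and obtained positive rates with general message sets [11]. To our knowledge, covert JSCC of correlated sources has not been treated.

Under the assumptions of Section II-B, this paper makes the following contributions:

- We show that separation is optimal for every distortion measure when no mixture of active inputs imitates silence. On these channels, covertness removes both the correlation gain and the computation gain of JSCC.
- We determine the scaling exponent of every two-user binary-input MAC, for tasks that need both sources. Separation attains it, except on the class that we call balanced, where it loses a power of $n$ for all dependent sources.
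- We evaluate the exponent for symmetric binary sources. On a single fixed channel, it takes every value in $[3/4,1)$ as the correlation varies.

## II. Information-Theoretic Approach

### A. Notation

Logarithms are natural. We write $\mathbb H$, $\mathbb I$, $\mathbb D$ and $\chi^2$ for entropy, mutual information, Kullback-Leibler divergence and chi-squared divergence, and $h_b$ for binary entropy. The mean of a function $\psi$ under $W$ is $W\psi$. The letter $C$ denotes constants that do not depend on $n$ or $k$, and $A\lesssim B$ means $A\le CB$.

### B. Problem statement

The pairs $U_l=(U_{1,l},U_{2,l})$, $l=1,\dots,k$, are i.i.d. with law $P$ on a finite set $\mathcal U=\mathcal U_1\times\mathcal U_2$, with marginals $P_1,P_2$. Transmitter $j$ observes $U_j^k$ and shares a key $S_j$ with the receiver. The keys are finite-valued, of unrestricted size, and independent of each other and of the sources. Put $S=(S_1,S_2)$.

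The channel is memoryless with finite outputs. An input pair $x\in\{00,10,01,11\}$ produces the law $W_x$ at the receiver and $Q_x$ at the warden. We call an input $1$ a *pulse* and the pair $11$ a *collision*.

*Under $\mathcal H=0$:* both transmitters send $0^n$.

*Under $\mathcal H=1$:* transmitter $j$ sends $X_j^n=\varphi_j(U_j^k,S_j)$. The receiver computes $\widehat U^k$ from $(Y^n,S)$. The warden knows the code but not the keys, and its observation $Z^n$ has law $\widehat Q^n$.

The distortion $d(u,\hat u)\ge0$ may depend on both components of $u$. The reconstruction alphabet is finite, and $\min_{\hat u}d(u,\hat u)=0$ for every $u$. We assume throughout that:

- $P$, $W_x$ and $Q_x$ are strictly positive;
- $W_x\ne W_{x'}$ whenever $x$ and $x'$ differ in exactly one position;
- the covertness budget satisfies $\delta_n\to0$ and $\delta_n=n^{-o(1)}$.

**Definition 1.** Given $k=k_n$, a distortion $D$ is *admissible* if some sequence of codes satisfies
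$$\limsup_{n\to\infty}\frac1k\sum_{l=1}^k\mathbb E\,d(U_l,\widehat U_l)\le D,\qquad \mathbb D(\widehat Q^n\|Q_{00}^{\otimes n})\le\delta_n\quad\forall n.$$

A *separation-based* scheme compresses each source to a message, makes it uniform with a one-time pad, and uses a covert channel code. Its two input sequences are independent.

### C. Information-Theoretic Results

Put $\Delta_x=Q_x-Q_{00}$ and $G=\Delta_{11}-\Delta_{10}-\Delta_{01}$. Let $\langle\xi,\xi'\rangle=\sum_z\xi(z)\xi'(z)/Q_{00}(z)$, with norm $\|\cdot\|$.

**Definition 2.** The channel is

- *regular* if no nontrivial nonnegative combination of $\Delta_{10},\Delta_{01},\Delta_{11}$ vanishes;
- *balanced* if $\Delta_{01}=-c\Delta_{10}\ne0$ for some $c>0$, and $\Delta_{11}$ is not a multiple of $\Delta_{10}$;
- *free* if, for each $j$, some pair of independent inputs with $X_j$ non-constant produces $Q_{00}$.

If the warden has at least four output symbols, almost every channel is regular.

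Let $\mathcal R(D)$ be the operational rate region of distributed source coding. It consists of the pairs $(R_1,R_2)$ for which $(R_1,R_2,D)$ lies in the closure of the triples achievable over two noiseless links. The covert capacity region $\mathcal C$ of a regular channel [9] is the set of nonnegative pairs such that, for some $a,b\ge0$,
$$R_1\le a\,\mathbb D(W_{10}\|W_{00}),\quad R_2\le b\,\mathbb D(W_{01}\|W_{00}),\quad \|a\Delta_{10}+b\Delta_{01}\|^2\le2 .$$

**Theorem 1.** *Let the channel be regular and let $k/\sqrt{n\delta_n}\to1/\gamma$ for some $\gamma>0$. Then $D\ge0$ is admissible if, and only if,*
$$\mathcal R(D)\cap\gamma\,\mathcal C\neq\emptyset .$$
*Every admissible distortion is thus achieved by separation.*

For Hamming distortion on the pair, $\mathcal R(0)$ is the Slepian-Wolf region, so the condition is single-letter.

*Proof.* The converse is in Appendix A. For achievability, take $(R_1,R_2)$ in the intersection and $\epsilon>0$. The pair $(1-\epsilon)(R_1,R_2)$ is strictly dominated by a point of $\gamma\mathcal C$. Compress the first $\lfloor(1-\epsilon)k\rfloor$ source pairs at rates and distortion sufficiently close to $(R_1,R_2,D)$.

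By [9, Proposition 1], messages whose lengths divided by $\sqrt{n\delta_n}$ are strictly dominated by a point of $\mathcal C$ can be sent with vanishing error and divergence at most $\delta_n$. The resulting distortion is $D+O(\epsilon)$. Let $\epsilon\to0$ slowly. ∎

To state the scaling laws, define for distributions $\mu$ on $\mathcal U_1$ and $\nu$ on $\mathcal U_2$
$$\Psi(\mu,\nu)=\min_{\Gamma}\mathbb D(\Gamma\|P),\qquad \Phi(\mu,\nu)=\Psi(\mu,\nu)-\mathbb D(\mu\|P_1)-\mathbb D(\nu\|P_2),$$
where $\Gamma$ ranges over the couplings of $\mu$ and $\nu$. A *split* of $P_j$ is a random distribution with finitely many values and mean $P_j$. Let
$$\kappa=\sup\frac{\sum_m\mathbb E\,\Phi(\mu_m,\nu_m)}{\max\left\{\sum_m\mathbb E\,\mathbb D(\mu_m\|P_1),\ \sum_m\mathbb E\,\mathbb D(\nu_m\|P_2)\right\}}.\tag{1}$$
The supremum is over finite lists, with nonzero denominator, in which $\mu_m$ and $\nu_m$ are *independent* splits of $P_1$ and $P_2$. This is a single-letter expression with time-sharing index $m$.

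Independent sources have $\Phi\equiv0$ and $\kappa=0$. Dependent sources have $\kappa>0$, since splitting into point masses gives $\mathbb E\Phi=\mathbb D(P_1\otimes P_2\|P)$. Moreover $\kappa<\infty$, because
$$\Psi(\mu,\nu)\lesssim\mathbb D(\mu\|P_1)+\mathbb D(\nu\|P_2).\tag{2}$$
Near $(P_1,P_2)$, this follows from Pinsker's inequality and the coupling $P+(\mu-P_1)\otimes P_2+P_1\otimes(\nu-P_2)$. Elsewhere it holds because $\Psi$ is bounded.

Let $D_{\rm solo}=\min_j\min_h\mathbb E\,d(U,h(U_j))$ be the least distortion achievable from one source alone.

**Theorem 2.** *Let $0\le D<D_{\rm solo}$ and $k=n^{\omega+o(1)}$ with $\omega>0$. Then $D$ is admissible if $\omega<E$ and is not admissible if $\omega>E$, where $E$ is as follows.*

1) *If the channel is free, $E=1$.*

2) *If the channel is neither free nor balanced, $E=1/2$.*

3) *If the channel is balanced,*
$$E=1-\frac1{2(2+\kappa)}.$$

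*Separation-based schemes have the same threshold in Results 1) and 2). In Result 3), their threshold is $3/4$.*

*Proof.* The converses are in Appendix B. We prove achievability with vanishing block error probability.

For Result 1), give each user half of the slots. In the half of user $j$, generate its codebook and the other user's input from the keys, i.i.d. according to the distributions in Definition 2. The warden sees exactly $Q_{00}^{\otimes n}$, and user $j$ has a positive rate. For Result 2), the users take turns with single-user covert codes [2], [3].

For Result 3), the users pulse at rates that cancel at the warden, and they use their sources to avoid collisions. Choose $\theta$ with $2\theta(1-\omega)>1$, such that either $\theta=2$ or $2<\theta<2+\kappa$.

*Step 1: Masks.* We construct an integer $\ell$, a number $w\in(0,1)$, and functions $f:\mathcal U_1^\ell\to[0,1]$ and $g:\mathcal U_2^\ell\to[0,1]$ with
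$$\mathbb E[f|U_{1,l}]=\mathbb E[g|U_{2,l}]=w\quad(l\le\ell),\qquad w_*:=\mathbb E[fg]\le w^\theta.\tag{3}$$
For $\theta=2$, take $f=g=1/2$. The scheme below is then an ordinary keyed channel code, which shows that separation achieves every $\omega<3/4$.

For $\theta>2$, take a list whose ratio in (1) exceeds $\theta-2$. Call the two sums in its denominator $I_1$ and $I_2$. Every distribution on a finite set has a *rounding*: a random $N$-type with that mean, within $1/N$ of it in each coordinate.

For each index $m$, form an $N\times N$ array of cells, each holding $N$ source positions. Let $\ell$ be the total number of positions. Define a law $\Lambda_1$ on $\mathcal U_1^\ell$ as follows. Label the rows of array $m$ by a uniformly random sequence whose type is a rounding of the law of $\mu_m$. Fill each cell of a row labelled $\mu$ with a uniformly random sequence whose type is a rounding of $\mu$. Define $\Lambda_2$ likewise, using columns and $\nu_m$.

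Every coordinate of $\Lambda_j$ has law $P_j$. Since $\Lambda_j$ is invariant under permutations within cells, the method of types gives, as $N\to\infty$,
$$\Lambda_j/P_j^{\otimes\ell}\le e^{N^3(I_j+o(1))}.$$
There are $e^{o(N^3)}$ ways to assign joint types to the cells. Every row meets every column, and $\Psi$ is lower semicontinuous. Hence
$$P^{\otimes\ell}(\operatorname{supp}\Lambda_1\times\operatorname{supp}\Lambda_2)\le e^{-N^3(\sum_m\mathbb E\Psi(\mu_m,\nu_m)-o(1))}.$$
Put $f=w\Lambda_1/P_1^{\otimes\ell}$ and $g=w\Lambda_2/P_2^{\otimes\ell}$, with $w=e^{-N^3(\max_jI_j+o(1))}$ chosen so that $f,g\le1$. Then $w_*\le w^2e^{-N^3(\sum_m\mathbb E\Phi(\mu_m,\nu_m)-o(1))}$. Fixing a large $N$ gives (3).

*Step 2: Encoding.* Let $q=(\log n)^{-2}$, and let $r$ be the largest integer with $t:=nqw^r\ge k\log n$. Then $r=\Theta(\log n)$ and $t=\Theta(k\log n)$.

For each slot $i$, draw a public list $\sigma_i$ of $r\ell$ independent uniform source positions, grouped into $r$ blocks of length $\ell$. For $v\in\mathcal U_1^k$, let $f_i(v)$ be the product of the values of $f$ on these blocks of $v$. Define $g_i$ likewise.

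The key $S_1$ supplies bits $x_{1,i}(v)\sim\mathrm{Bern}(cqf_i(v))$, independent over $i$ and $v$. The key $S_2$ similarly supplies $x_{2,i}(v)\sim\mathrm{Bern}(qg_i(v))$. Each user sends the word indexed by its source block.

*Step 3: Reliability.* Call a sequence typical if its type is within $r^{-2}$ of its law in $\ell_1$-distance, and let $\mathcal T\subseteq\mathcal U^k$ be the typical set. Then $\Pr(\mathcal T^c)\le Ce^{-k/(Cr^4)}$. For typical $v$,
$$\mathbb E_\sigma f_i(v)=(w+O(r^{-2}))^r=(1+o(1))w^r,\tag{4}$$
and likewise for $g_i$.

Choose $\psi$ with $W_{00}\psi=0$ and $W_{10}\psi=1$. The receiver looks for a unique typical $v$ with $\sum_ix_{1,i}(v)\psi(Y_i)\ge ct/2$. Given a source block in $\mathcal T$, the summands are bounded and i.i.d. over lists, keys and noise, with second moment $O(t/n)$.

For the true $v$, the sum has mean $(1+o(1))ct$, since a pulse collides with probability at most $q$. For any other $v$, the bit $x_{1,i}(v)$ is independent of $Y_i$ given $\sigma_i$, and equals one with probability at most $cq$. The mean is then $O(qt)$. By Bernstein's inequality, each candidate is misjudged with probability at most $e^{-t/C}$. There are $e^{o(t)}$ candidates, so the error probability vanishes. The second source is decoded in the same way.

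*Step 4: Covertness.* Given the lists and $U^k=u$, the $Z_i$ are independent with laws $Q_{00}+\xi_i(u)$, where
$$\xi_i=cq(f_i-g_i)\Delta_{10}+cq^2f_ig_iG.$$
Let $Q_{\mathcal T}$ be the warden's law given $\mathcal T$. By convexity,
$$\mathbb D(\widehat Q^n\|Q_{00}^{\otimes n})\le\chi^2(Q_{\mathcal T}\|Q_{00}^{\otimes n})+Cn\Pr(\mathcal T^c).$$
Let $u,u'$ be independent source blocks with joint type $R$. Since the lists are i.i.d.,
$$1+\mathbb E_\sigma\chi^2(Q_{\mathcal T}\|Q_{00}^{\otimes n})=\mathbb E\big[(1+K(R))^n\,\big|\,u,u'\in\mathcal T\big],\tag{5}$$
where $K(R)=\mathbb E_\sigma\langle\xi_1(u),\xi_1(u')\rangle$.

Put $h=fg$. For $\phi,\phi'\in\{f,g,h\}$, let $F_{\phi\phi'}(R)$ be the mean of $\phi(U^\ell)\phi'(U'^\ell)$ under $R^{\otimes\ell}$. Then
$$\begin{aligned}K/c^2={}&q^2\|\Delta_{10}\|^2(F_{ff}^r-F_{fg}^r-F_{gf}^r+F_{gg}^r)\\&+q^3\langle\Delta_{10},G\rangle(F_{fh}^r-F_{gh}^r+F_{hf}^r-F_{hg}^r)+q^4\|G\|^2F_{hh}^r.\end{aligned}$$
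Let $x$ be the $\ell_1$-distance from $R$ to $P\otimes P$. Each $F_{\phi\phi'}$ is a fixed polynomial in $R$, equal to $\mathbb E\phi\,\mathbb E\phi'\,(1+O(x))$. For $\phi,\phi'\in\{f,g\}$, the first condition in (3) makes its linear term vanish, so it equals $w^2(1+O(x^2))$.

Put $\alpha=qw^r$ and $\alpha_*=qw_*^r$. By the choice of $\theta$, there is $\epsilon>0$ with $\alpha\le n^{-4\epsilon}$ and $n\alpha_*^2\le n^{-4\epsilon}$ for large $n$. Fix $x_0>0$ so small that $(1+Cx_0)^r\le n^\epsilon$. For $x\le x_0$, the constant terms in both brackets cancel, and for large $n$
$$n|K|\le Crn^{1+\epsilon}(\alpha^2x^2+\alpha\alpha_*x+\alpha_*^2)\le n^{-2\epsilon}(kx^2+1).$$
For all $u,u'\in\mathcal T$, the bound $\|\xi_1(u')\|\lesssim q$ and (4) also give $n|K|\lesssim qt=o(k)$.

Hoeffding's inequality gives $\Pr(x\ge y)\le Ce^{-ky^2/C}$. Hence (5) is at most
$$\Pr(\mathcal T)^{-2}\Big(1+O(n^{-2\epsilon})+Ce^{o(k)-kx_0^2/C}\Big).$$
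The divergence averaged over the lists is therefore $O(n^{-2\epsilon})=o(\delta_n)$. By Markov's inequality, some choice of lists is both reliable and covert. ∎

## III. An Explicit Scaling Law: Binary Sources

An example of a balanced channel is
$$Q_{00}=(\tfrac13,\tfrac13,\tfrac13),\quad Q_{10}=(\tfrac12,\tfrac16,\tfrac13),\quad Q_{01}=(\tfrac16,\tfrac12,\tfrac13),\quad Q_{11}=(\tfrac16,\tfrac16,\tfrac23).$$

**Corollary 1.** *If $P(u_1,u_2)=(1+\rho u_1u_2)/4$ on $\{\pm1\}^2$, with $0\le\rho<1$, then every balanced channel has $E=(3+\rho^2)/4$.*

*Proof.* Write $\rho=\tanh\beta$, and let $\mu,\nu$ have means $m,m'\in(-1,1)$. The moment $z=\mathbb E[U_1U_2]$ of the optimal coupling satisfies the stationarity condition
$$(1+z)^2-(m+m')^2=e^{4\beta}\big[(1-z)^2-(m-m')^2\big].$$
Rearranging gives
$$h:=\frac{e^{2\beta}(m-m')^2-e^{-2\beta}(m+m')^2}4=\frac{(\rho-z)(1-\rho z)}{1-\rho^2}=\rho-z+\frac{\rho(\rho-z)^2}{1-\rho^2}.$$
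Thus $|\rho-z|\le2|h|$ and $h-O(h^2)\le\rho-z\le h$. We have $\Phi=0$ at $\beta=0$, and $\partial_\beta\Phi=\rho-z$ by the envelope theorem. Integrating in $\beta$,
$$\Phi(\mu,\nu)\le\frac{\rho^2(m^2+m'^2)/2-\rho mm'}{1-\rho^2},$$
with equality up to fourth-order terms in $(m,m')$. The bound extends to $[-1,1]^2$ by continuity.

Independent splits have $\mathbb E[mm']=0$, and $m^2/2\le\mathbb D(\mu\|P_1)$. Hence $\kappa\le2\rho^2/(1-\rho^2)$. Independent means $\pm s$ with $s\to0$ attain this value in the limit. So $2+\kappa=2/(1-\rho^2)$. ∎

For $\rho=0.9$, JSCC conveys about $n^{0.9525}$ symbols, against $n^{0.75}$ for separation.

The usual slot-by-slot converse does not give this exponent. Opposite Hamming balls of probability $\alpha$ collide with probability about $\alpha^{2/(1-\rho)}$ [12], which suggests the larger value $(3+\rho)/4$. However, such pulses are biased by individual source symbols, and this correlates different slots. Appendix B shows that the warden detects this correlation.

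## IV. Summary and Discussion

On regular binary-input MACs, the separation theorem of [4] extends to correlated sources and arbitrary distortion measures, although its non-covert counterpart is false. On balanced channels, the sources also serve to coordinate the transmitters, and their joint law sets the scaling exponent.

Balanced channels form a set of measure zero on the boundary of the regular class. For them we found the exponent but not the leading constant. Theorem 1 reduces covert JSCC to distributed source coding, whose rate region has no known single-letter form in general. Limited keys, larger input alphabets, and sources with a common part remain open.

## Appendix A: Converse Proof of Theorem 1

We show that the receiver would do equally well with two orthogonal channels, and then simulate these by noiseless links.

### A. Preliminaries

This subsection applies to all channels. For a given code, let
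$$f_i=\Pr(X_{1,i}=1|U_1^k),\quad g_i=\Pr(X_{2,i}=1|U_2^k),\quad a_i=\mathbb Ef_i,\quad b_i=\mathbb Eg_i,\quad\pi_i=\mathbb E[f_ig_i].$$
The law of $Z_i$ is $Q_{00}+a_i\Delta_{10}+b_i\Delta_{01}+\pi_iG$. Let $\varepsilon_i$ be its distance from $Q_{00}$ in $\|\cdot\|$. Superadditivity of divergence and Pinsker's inequality give
$$\sum_i\varepsilon_i^2\lesssim\delta_n,\qquad\sum_i\varepsilon_i\lesssim\sqrt{n\delta_n}.\tag{6}$$

By hypercontractivity [13], there is $\lambda\in(1/2,1)$, independent of $k$, such that
$$\mathbb E|f(U_1^k)g(U_2^k)|\le\|f\|_{1/\lambda}\|g\|_2\tag{7}$$
for all $f,g$. For $[0,1]$-valued functions, the right side is at most $(\mathbb Ef)^\lambda(\mathbb Eg)^{1/2}$.

Let $T$ be any finite random variable. Apply the Donsker-Varadhan inequality to the law of $U^k$ given $T$, with test function $\log(fg)$, where $f$ and $g$ are the powers $\lambda$ and $1/2$ of its marginal densities. By (7), this gives $\lambda\mathbb I(T;U_1^k)+\frac12\mathbb I(T;U_2^k)\le\mathbb H(T)$. Hence
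$$\mathbb H(T)\lesssim\mathbb H(T|U_1^k)+\mathbb H(T|U_2^k).\tag{8}$$

### B. Few slots are plausible for both users

Now assume the hypotheses of Theorem 1, and let $\mathcal A_j$ be the set of slots in which user $j$ pulses. Regularity gives $a_i+b_i\lesssim\varepsilon_i\lesssim\sqrt{\delta_n}$. Therefore
$$\mathbb E|\mathcal A_j|\lesssim k,\qquad\sum_i\pi_i\le\sum_ia_i^\lambda b_i^{1/2}=o(k).\tag{9}$$

Fix a small $\eta>0$. In this appendix, the constants in $\lesssim$ do not depend on $\eta$. Let $O$ be any observation that includes $S$, and put $m_{j,i}=\Pr(X_{j,i}=1|O)$. Call a random variable $\Pi$ *cheap* if $\mathbb I(\Pi;X^n|O)\le\eta^{12}k$, where $X^n=(X_1^n,X_2^n)$. Call $O$ *stable* if every cheap $\Pi$ satisfies
$$\sum_{j,i}\mathbb E\big(\Pr(X_{j,i}=1|O,\Pi)-m_{j,i}\big)^2\le\eta^4k.\tag{10}$$

**Lemma 1.** *For $n\ge n_0(\eta)$, every stable $O$ satisfies $\sum_i\mathbb E[m_{1,i}m_{2,i}]\lesssim\eta k$.*

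*Proof.* Let $\mathcal I=\{i:m_{1,i}\ge2\eta,\ m_{2,i}\ge2\eta\}$, so that $\mathbb E|\mathcal I|\lesssim k/\eta$. Slots outside $\mathcal I$ contribute $O(\eta k)$ to the sum. It thus suffices to prove $\mathbb E|\mathcal I|\lesssim\eta k$.

Suppose $\Pi$ is cheap and $\mathcal K\subseteq\mathcal I$ is determined by $(O,\Pi)$. In each slot of $\mathcal K$, the new posterior is either at least $\eta$ or has moved by at least $\eta$. Hence
$$\mathbb E|\mathcal K|\le\eta^{-1}\mathbb E|\mathcal K\cap\mathcal A_j|+\eta^2k,\qquad j=1,2.\tag{11}$$

*Step 1: A small sample of pulses predicts $\mathcal I$.* This step is inspired by Gilmer's entropy argument for sparse random sets [14]. Put
$$\theta_1=\eta^{15},\qquad M_j=\exp\big(1/(\eta^3\theta_j)\big),\qquad\theta_2=\theta_1/M_1.$$
Let $\mathcal J_j$ contain each slot with probability $\theta_j$, independently of everything else, and put $\Sigma=(S,\mathcal J_1,\mathcal J_2)$. Starting from $\mathcal K_1=\mathcal I$, define
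$$T_j=\mathcal A_j\cap\mathcal K_j\cap\mathcal J_j,\qquad p_{j,i}=\Pr(i\in\mathcal A_j\cap\mathcal K_j\,|\,T_j,\Sigma),$$
$$\mathcal E_j=\{i:p_{j,i}\ge1/M_j\},\qquad\mathcal K_2=\mathcal I\cap\mathcal E_1.$$
The set $\mathcal E_1$ does not depend on $\mathcal J_2$.

Given $S$, the set $\mathcal A_j\cap\mathcal K_j$ has entropy at most $\mathbb H(U_j^k)+\mathbb E|\mathcal A_j|\lesssim k$. Apply the chain rule to its indicators on $\mathcal J_j$, and then condition further on all of $(T_j,\Sigma)$. This gives $\theta_j\sum_i\mathbb Eh_b(p_{j,i})\lesssim k$. Since $h_b(p)\ge p\log M_j$ for $p<1/M_j$,
$$\mathbb E|(\mathcal A_j\cap\mathcal K_j)\setminus\mathcal E_j|\lesssim\eta^3k.$$
The variable $(\Sigma,T_1,T_2)$ is cheap, because $\mathbb H(T_1,T_2|O,\Sigma)\le2\theta_1\mathbb E|\mathcal I|$. Applying (11) to $\mathcal K_j\setminus\mathcal E_j$ for $j=1,2$ yields
$$\mathbb E|\mathcal I\setminus\mathcal E_2|\lesssim\eta^2k.\tag{12}$$

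*Step 2: The sample $T_2$ has small entropy.* We have $\mathbb H(T_2|U_2^k,\Sigma)\le\theta_2\mathbb E|\mathcal A_2|$. Also $T_2\subseteq\mathcal E_1\cap\mathcal J_2$ and $\mathbb E|\mathcal E_1|\le M_1\mathbb E|\mathcal A_1|$. Describing $T_1$ first therefore gives
$$\mathbb H(T_2|U_1^k,\Sigma)\le\theta_1\mathbb E|\mathcal A_1|+\theta_2\mathbb E|\mathcal E_1|\lesssim\theta_1k.$$
Since $\Sigma$ is independent of the sources, (8) yields $\mathbb H(T_2|\Sigma)\lesssim\theta_1k$.

*Step 3: Each user can cover $\mathcal I$ alone.* Let $L=\lceil\eta^{-2}\rceil$. For each $j$, use fresh randomness to draw $L$ copies of $T_2$ from its law given $(U_j^k,\Sigma)$. Let $\mathcal B_j$ be the union of the corresponding copies of $\mathcal E_2$. By Step 2, the copies together with $\Sigma$ are cheap.

Given $(U_j^k,\Sigma)$, the set $\mathcal A_j$ is fixed. A slot that lies in $\mathcal E_2$ with conditional probability $y$ lies in $\mathcal E_2\setminus\mathcal B_j$ with probability $y(1-y)^L\le1/L$. With (12), this gives $\mathbb E|(\mathcal A_j\cap\mathcal I)\setminus\mathcal B_j|\lesssim\eta^2k$. By (11),
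$$\mathbb E|\mathcal I\setminus\mathcal B_j|\lesssim\eta k.$$

On the other hand, Markov's inequality gives
$$\Pr(i\in\mathcal B_j|\Sigma)\le LM_2\Pr(i\in\mathcal I|S)\le LM_2\eta^{-1}\Pr(X_{j,i}=1|S_j).$$
Apply (7) given $\Sigma$, and then use independence of the keys and Jensen's inequality. We obtain $\mathbb E|\mathcal B_1\cap\mathcal B_2|\le C_\eta\sum_ia_i^\lambda b_i^{1/2}=o(k)$. Hence $\mathbb E|\mathcal I|\lesssim\eta k$ for large $n$. ∎

### C. Comparison with orthogonal channels

Let $\widetilde Y_i=(Y_{1,i},Y_{2,i})$, where $Y_{1,i}\sim W_{X_{1,i}0}$ and $Y_{2,i}\sim W_{0X_{2,i}}$ are generated independently.

**Lemma 2.** *Uniformly over finite random variables $V$ generated from $U^k$ with fresh randomness,*
$$\mathbb H(V|Y^n,S)-\mathbb H(V|\widetilde Y^n,S)=o(k).$$

*Proof.* We have $\mathbb I(V;Y^n|S)=\mathbb I(X^n;Y^n|S)-\mathbb I(X^n;Y^n|V,S)$, and likewise for $\widetilde Y^n$. It therefore suffices to show, uniformly in $V$, that
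$$|\mathbb I(X^n;Y^n|V,S)-\mathbb I(X^n;\widetilde Y^n|V,S)|\lesssim\eta k\tag{13}$$
for large $n$. We combine a small side observation, as in [15], with slot-by-slot replacement, as in [16].

Let the hybrid output $H_s$ show, independently for each $i$, the output $Y_i$ with probability $s$ and $\widetilde Y_i$ otherwise, together with which one is shown. Let each slot also emit fresh copies of $\widetilde Y_i$ at the times of a unit-rate Poisson process, and let $N_\tau$ collect those emitted by time $\tau$. Put $O_{s,\tau}=(V,S,H_s,N_\tau)$.

*Stability.* Let $J(O)=\sum_i\mathbb I(X_i;\widetilde Y_i'|O)$, where $\widetilde Y'_i$ is a fresh copy. Then $J\lesssim k$, the quantity $J$ decreases as $O$ grows, and
$$\tfrac{d}{d\tau}\mathbb I(X^n;N_\tau|O)=J(O,N_\tau).$$
Take $O=O_{s,\tau}$ and $h=\eta^7$. For any $\Pi$, let $N'$ be copies generated afresh during $(\tau,\tau+h]$. Then
$$\mathbb I(\Pi;X^n|O)\ge\mathbb I(X^n;N'|O)-\mathbb I(X^n;N'|O,\Pi)\ge h\,[J(O_{s,\tau+h})-J(O,\Pi)].$$
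By Pinsker's inequality, the left side of (10) is at most a constant times $\sum_i\mathbb I(\Pi;\widetilde Y_i'|O)=J(O)-J(O,\Pi)$. For cheap $\Pi$, it is thus
$$\lesssim J(O_{s,\tau})-J(O_{s,\tau+h})+\eta^5k.$$
For $\tau$ uniform on $[0,\eta]$, the difference on the right has mean $O(\eta^6k)$. It exceeds $\eta^5k$ with probability $O(\eta)$. So, for each $s$, the observation $O_{s,\tau}$ is stable for all but a fraction $O(\eta)$ of the values of $\tau$.

*Replacement.* We have
$$\frac d{ds}\mathbb I(X^n;H_s|V,S,N_\tau)=\sum_i\big[\mathbb I(X_i;Y_i|O^{\setminus i})-\mathbb I(X_i;\widetilde Y_i|O^{\setminus i})\big],$$
where $O^{\setminus i}$ is $O_{s,\tau}$ without the hybrid output of slot $i$.

The difference between the mutual informations of the two channels is a smooth function of the input law $p$. It vanishes when $p$ is supported on $\{00,10\}$ or on $\{00,01\}$. It is therefore $O(p(11)+p(10)p(01))$. Restoring the omitted output changes posteriors by a bounded factor, because all transition probabilities are positive.

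The derivative is thus at most $C\sum_i(\pi_i+\mathbb E[m_{1,i}m_{2,i}])$ in absolute value. This is always $O(k)$. By (9) and Lemma 1, it is $O(\eta k)$ when $O_{s,\tau}$ is stable. Integrate over $s\in[0,1]$ and average over $\tau$. Finally, removing $N_\tau$ changes each mutual information by at most $\mathbb I(X^n;N_\tau|V,S)\lesssim\eta k$. This proves (13). ∎

### D. From information to distortion

Let $l_1,\dots,l_k$ be a uniformly random ordering of the source positions, on which everything below is conditioned. Let $p_m$ be the posterior of $U_{l_{m+1}}$ given $(Y^n,S,U_{l_1},\dots,U_{l_m})$. Define $\tilde p_m$ in the same way from $\widetilde Y^n$.

Fix $\phi:\mathcal U\to[0,1]$ and draw $V_l\sim\mathrm{Bern}(\phi(U_l))$ independently. The function $A(m)=\mathbb Eh_b(p_m\phi)$ is nonincreasing, and the chain rule gives
$$m'A(m+m')\le\mathbb H(V_{l_{m+1}},\dots,V_{l_{m+m'}}|Y^n,S,U_{l_1},\dots,U_{l_m})\le m'A(m).$$
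The middle term is a difference of two entropies covered by Lemma 2. Choose $m'=o(k)$ of larger order than the error in that lemma. With $\tilde A(m)=\mathbb Eh_b(\tilde p_m\phi)$, we get
$$A(m+m')\le\tilde A(m)+o(1),\qquad\tilde A(m+m')\le A(m)+o(1).$$
Fix $\epsilon\in(0,1/2)$ and let $m$ be uniform on $\{0,\dots,\lfloor\epsilon k\rfloor\}$. It follows that
$$\mathbb EF(p_m)-\mathbb EF(\tilde p_m)\to0\tag{14}$$
for $F(p)=h_b(p\phi)$.

These functions span a dense subspace of the continuous functions on the simplex, by the argument of [17]. Indeed, differentiating $r$ times at a constant $\phi=y$ in a direction $v$ gives $h_b^{(r)}(y)(pv)^r$. Since $h_b$ is not a polynomial, the closed span contains all polynomials.

So (14) holds for the Bayes risk $F(p)=\min_{\hat u}\sum_up(u)d(u,\hat u)$, for which $\mathbb EF(p_m)\le D+o(1)$. Hence there is a set $\mathcal L$ of at most $\epsilon k$ positions such that distortion $D+o(1)$ is achievable from the pair of descriptions
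$$B_j=(Y_j^n,S_j,U_{j,\mathcal L}),\qquad j=1,2.$$
These satisfy the Markov chain $B_1-U_1^k-U_2^k-B_2$. By the Berger-Tung theorem [18, Ch. 12], applied to blocks of length $k$, the rates $\mathbb I(U_j^k;B_j)/k$ lie in $\mathcal R(D+o(1))$. Writing $\bar a,\bar b$ for the averages of $a_i,b_i$,
$$\mathbb I(U_1^k;B_1)\le n\bar a\,\mathbb D(W_{10}\|W_{00})+C\epsilon k,\qquad\mathbb I(U_2^k;B_2)\le n\bar b\,\mathbb D(W_{01}\|W_{00})+C\epsilon k.$$

Let $\bar Q$ be the average law of the $Z_i$. By convexity,
$$\delta_n\ge n\,\mathbb D(\bar Q\|Q_{00})=(1+o(1))\,\tfrac n2\|\bar Q-Q_{00}\|^2.$$
By (9), along a subsequence $(\bar a,\bar b)\sqrt{n/\delta_n}$ converges to some $(a,b)$ with $\|a\Delta_{10}+b\Delta_{01}\|^2\le2$. Letting $n\to\infty$ and then $\epsilon\to0$ gives a point of $\mathcal R(D)\cap\gamma\mathcal C$. ∎

*Remark.* Positivity of $P$ entered only through (7), which holds whenever the two sources have no non-constant common function [13]. Theorem 1 therefore holds for all such sources.

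## Appendix B: Converse Proof of Theorem 2

We keep the notation of Appendix A-A. Since $D<D_{\rm solo}$, the conditional rate-distortion function of $U_1$ given $U_2$ is positive slightly above $D$. The standard single-letterization gives
$$k\lesssim\mathbb I(U_1^k;Y^n|U_2^k,S)\le\sum_i\mathbb I(X_{1,i};Y_i|X_{2,i})\lesssim\sum_ia_i(1-a_i).\tag{15}$$
The same bound holds with $b_i$. In particular $k\lesssim n$, which proves Result 1).

### A. A lower bound on collisions

Let $f(U_1^k)$ and $g(U_2^k)$ take values in $[0,1]$, with means $a,b>0$. Put $\Lambda_1=fP_1^{\otimes k}/a$ and $\Lambda_2=gP_2^{\otimes k}/b$. Denote their coordinate marginals by $\Lambda_{j,l}$, and define the *bias*
$$\chi(f,g)=\sum_{j,l}\chi^2(\Lambda_{j,l}\|P_j).$$

**Lemma 3.** *We have $\mathbb E[fg]\ge(ab)^C$. Moreover, for every $\eta>0$,*
$$\mathbb E[fg]\ge e^{-C_\eta\chi(f,g)}\min(a,b)^{2+\kappa+\eta}.$$

This tool is a discrete counterpart of the improved Gaussian reverse hypercontractivity of Nakamura and Tsuji [19]. Its proof uses the time-reversal idea of [20], in the form of no-signalling boxes used in different orders, as in [21].

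*Proof.* Let $\mu_l$ be the law of coordinate $l$ under $\Lambda_1$ given the earlier coordinates. Let $\nu_l$ be its law under $\Lambda_2$ given the later coordinates. On null histories, define them arbitrarily. Let $\Gamma_{\mu,\nu}$ attain $\Psi(\mu,\nu)$, and set
$$\Lambda(u,v)=\prod_l\Gamma_{\mu_l(\cdot|u_{<l}),\,\nu_l(\cdot|v_{>l})}(u_l,v_l).$$
Summing over $u_k,\dots,u_1$ in this order gives $\Lambda_2$. Summing over $v_1,\dots,v_k$ gives $\Lambda_1$. Summing over $u_k,\dots,u_{l+1}$ and $v_1,\dots,v_{l-1}$ gives
$$\Lambda_1(u_{<l})\,\Gamma_{\mu_l,\nu_l}(u_l,v_l)\,\Lambda_2(v_{>l}).$$
So $\Lambda$ is a coupling under which $\mu_l$ and $\nu_l$ are independent, and $\mathbb D(\Lambda\|P^{\otimes k})=\sum_l\mathbb E\Psi(\mu_l,\nu_l)$.

Put $D_j=\mathbb D(\Lambda_j\|P_j^{\otimes k})$, so that $D_1\le\log(1/a)$ and $D_2\le\log(1/b)$. The Donsker-Varadhan inequality gives
$$\log\frac{ab}{\mathbb E[fg]}\le\sum_l\mathbb E\Psi(\mu_l,\nu_l)-D_1-D_2.\tag{16}$$
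With (2) and the chain rule, this proves the first claim.

For the second claim, fix $\zeta\in(0,1)$ and let $p_0=\min_uP(u)$. Call $l$ good if its contribution to $\chi=\chi(f,g)$ is at most $\zeta^2p_0$. Since $\Psi\le\log(1/p_0)$, the other indices contribute at most $C_\zeta\chi$ to the sum in (16).

For good $l$, replace $\mu_l$ with probability $\zeta$ by the distribution $P_1-\frac{1-\zeta}\zeta(\Lambda_{1,l}-P_1)$. Independently, do the same for $\nu_l$. This produces independent splits, whose summed divergences are at most $D_j+\chi/\zeta$. Since $\Psi\ge0$, definition (1) gives
$$(1-\zeta)^2\sum_l\mathbb E\Psi(\mu_l,\nu_l)\le D_1+D_2+\kappa\max_jD_j+C_\zeta\chi.$$
Substitute this into (16) and use $D_j\le L:=\log(1/\min(a,b))$. We obtain
$$-\log\mathbb E[fg]\le(1-\zeta)^{-2}\big((2+\kappa)L+C_\zeta\chi\big).$$
Taking $\zeta$ small completes the proof. ∎

### B. Balanced channels

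Since $\Delta_{10}$ and $G$ are linearly independent,
$$|a_i-cb_i|+\pi_i\lesssim\varepsilon_i.\tag{17}$$
Put $t=\sum_ia_i$ and $\alpha=t/n$. By (15), $k\lesssim t$, so we may assume $t\ge n^{3/4}$. Let
$$\mathcal G=\{i:a_i\ge\alpha/4,\ |a_i-cb_i|\le a_i/2\}.$$
By (6) and (17), $\sum_{i\notin\mathcal G}a_i\le t/4+C\sqrt n$. Hence $\sum_{i\in\mathcal G}a_i\ge t/2$ for large $n$.

*Covertness decorrelates the slots.* Choose $\psi$ with $Q_{00}\psi=G\psi=0$ and $\Delta_{10}\psi=1$. Then $\psi(Z_i)$ has conditional mean $s_i=X_{1,i}-cX_{2,i}$ given the inputs.

Let $M$ be a matrix with zero diagonal and unit Frobenius norm, and put $T=\sum_{i,i'}M_{ii'}\psi(Z_i)\psi(Z_{i'})$. Under $Q_{00}^{\otimes n}$, the Hanson-Wright inequality [22] states that $\Pr(|T|>y)\le2e^{-\min(y,y^2)/C}$. So $\mathbb Ee^{T/C'}\le C'$ under this law, for some constant $C'$. By Donsker-Varadhan, the mean of $T$ under $\widehat Q^n$ is $O(1+\delta_n)$. Maximizing over $M$ gives
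$$\sum_{i\ne i'}(\mathbb E[s_is_{i'}])^2\lesssim1.\tag{18}$$

*Decorrelation limits the bias.* Consider the Gram matrix of the variables $s_i/\sqrt{a_i}$, $i\in\mathcal G$. Its diagonal entries are $O(1)$. By (18), its off-diagonal part has Frobenius norm $O(1/\alpha)$.

Let $\mathsf P$ be the orthogonal projection onto the space of sums $\sum_l\phi_l(U_l)$ with $\mathbb E\phi_l=0$. This space has dimension at most $k|\mathcal U|$. By Ky Fan's principle, the total squared norm of the projected variables is at most the sum of the $k|\mathcal U|$ largest eigenvalues of the Gram matrix. Thus
$$\sum_{i\in\mathcal G}\frac{\mathbb E(\mathsf Ps_i)^2}{a_i}\lesssim k+\frac{\sqrt k}\alpha\lesssim t,$$
where we used $k\lesssim t$ and $n\alpha^3\ge1$. Since $P\ge p_0\,P_1\otimes P_2$, we also have, for $i\in\mathcal G$,
$$\mathbb E(\mathsf Ps_i)^2=\sum_l\operatorname{Var}\big(\mathbb E[f_i|U_{1,l}]-c\,\mathbb E[g_i|U_{2,l}]\big)\gtrsim a_i^2\,\chi(f_i,g_i).$$
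Hence $\sum_{i\in\mathcal G}a_i\chi(f_i,g_i)\lesssim t$. By Markov's inequality, there is $\mathcal G'\subseteq\mathcal G$ with $\sum_{i\in\mathcal G'}a_i\ge t/4$ on which the bias is bounded by a constant.

*Bounded bias forces collisions.* Fix $\theta>2+\kappa$. Lemma 3 gives $\pi_i\gtrsim a_i^\theta$ on $\mathcal G'$. By (6) and (17),
$$1\gtrsim\sum_{i\in\mathcal G'}a_i^{2\theta}\ge\frac t4\Big(\frac\alpha4\Big)^{2\theta-1}\gtrsim n\alpha^{2\theta}.$$
Therefore $k\lesssim n^{1-1/(2\theta)}$. Letting $\theta\downarrow2+\kappa$ proves Result 3).

For independent inputs, $\pi_i=a_ib_i$. The same display then holds with $\theta=2$, so separation requires $k\lesssim n^{3/4}$.

### C. The remaining channels

Let $\mathcal N\subseteq\{10,01,11\}$ be the set of pairs that have positive weight in some vanishing nonnegative combination of the $\Delta_x$.

*Case $|\mathcal N|=3$.* Some vanishing combination has positive weights $(y_{10},y_{01},y_{11})$. Giving weight $y_{10}y_{01}/y_{11}$ to $00$ and normalizing produces a product law. The channel is free.

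*Case $|\mathcal N|\le1$.* By compactness, the pairs outside $\mathcal N\cup\{00\}$ have total probability $O(\varepsilon_i)$. Unless $\mathcal N=\{11\}$, this gives $a_i\lesssim\varepsilon_i$ for all $i$, or $b_i\lesssim\varepsilon_i$ for all $i$.

If $\mathcal N=\{11\}$, we use that the maximal correlation $\rho_*$ of $P$ is below one and equals that of $P^{\otimes k}$ [23]. It follows that
$$(1-\rho_*)\,a_i(1-a_i)\le\operatorname{Var}(X_{1,i}-X_{2,i})\le\Pr(X_{1,i}\ne X_{2,i})\lesssim\varepsilon_i.$$
In each subcase, (6) and (15) give $k\lesssim\sqrt{n\delta_n}$.

*Case $|\mathcal N|=2$.* If the two corresponding vectors vanish, the channel is free. Otherwise they are nonzero and point in opposite directions, and the third vector is not on their line. If $\mathcal N=\{10,01\}$, the channel is balanced. By symmetry, only $\mathcal N=\{10,11\}$ remains.

In that case, $(1-p)\Delta_{10}+p\Delta_{11}=0$ for some $p\in(0,1)$. Given $U^k$, the law of $Z_i$ is
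$$Q_{00}+(1-f_i)g_i\,\Delta_{01}+f_i(g_i-p)(\Delta_{11}-\Delta_{10}).$$
Linear independence gives $b_i-\pi_i\lesssim\varepsilon_i$ and $|\pi_i-pa_i|\lesssim\varepsilon_i$. With Pinsker's inequality, it also shows that $v_i=\mathbb E[f_i^2(g_i-p)^2]$ satisfies
$$\sum_iv_i\lesssim\mathbb I(U^k;Z^n)+\delta_n\lesssim k.$$

Put $\sigma_i^2=a_i(1-a_i)$. Both $\operatorname{Cov}(f_i,g_i)$ and $(1-a_i)b_i$ equal $p\sigma_i^2+O(\varepsilon_i)$. The first claim of Lemma 3, applied to $1-f_i$ and $g_i$, gives $((1-a_i)b_i)^C\lesssim\varepsilon_i$. Hence $\max_i\sigma_i\to0$.

If $a_i\le1/2$, then $\operatorname{Var}g_i\le b_i\lesssim\sigma_i^2+\varepsilon_i$. Otherwise,
$$\operatorname{Var}g_i\le\mathbb E(g_i-p)^2\le2v_i+2(1-a_i)\lesssim v_i+\sigma_i^2.$$
Apply (7) to $g_i-b_i$ and whichever of $f_i$ and $1-f_i$ has the smaller mean. This gives
$$\operatorname{Cov}(f_i,g_i)\lesssim\sigma_i^{2\lambda}\sqrt{\operatorname{Var}g_i}\lesssim\sigma_i^{2\lambda-1}(\sigma_i^2+v_i+\varepsilon_i).$$
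Since $2\lambda>1$, we obtain $\sigma_i^2\lesssim\varepsilon_i+o(1)v_i$ uniformly in $i$. Summing and using (15) gives $k\lesssim\sqrt{n\delta_n}+o(k)$, which proves Result 2). ∎
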